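# A Dichotomy for Fast Transaction Scheduling in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sharded blockchain, a transaction checks a local condition and applies a local action at each of at most $k$ accounts. Consider a batch of $m$ transactions that may be serialized in any order, with at most $l$ transactions per account and distance at most $d$ between a transaction and its accounts. Known schedulers that leave account states in place need about $l$ round trips in the worst case, so their time grows with the product $ld$. We determine, for every fixed $k\ge2$, which conditions allow this product to be replaced by the sum $l+d$, up to polylogarithmic factors, when actions are arbitrary. The answer depends on one parameter of the condition language, its *star number* $\sigma$. This number is constant for comparisons of a fixed number of fields with constants, such as balance checks, nonce checks and price limits.

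First, we give a leaderless randomized scheduler that finishes in $O(\sigma\log^k l\cdot\log m)$ round trips with high probability, using messages of logarithmic size. For constant $k$ and $\sigma$, this is a polylogarithmic approximation to the optimal schedule on every shard graph. The scheduler uses a common random string, and its local computation is not charged. Next, for payments with polynomially bounded amounts, we obtain $\mathrm{poly}(k,\log m)$ round trips with polynomial local computation. Finally, we prove lower bounds for all protocols with polynomial bandwidth, using two accounts with large private states. A language of star number $\sigma$ can force $\Omega(\sigma)$ round trips. A language of infinite star number, such as the tests $x\ne a$, can force $\Omega(\sqrt l/\log l)$.

## I. Introduction

Sharding raises the throughput of a blockchain by dividing its accounts among groups of nodes, called shards, that work in parallel [4], [5]. The price is paid by transactions that span several shards. Such a transaction starts at a *home shard*, which sends a subtransaction to each *destination shard* holding one of its accounts. The transaction commits only if every destination finds its condition true, and collecting these votes takes a round trip.

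Round trips accumulate when transactions conflict, because a vote may depend on which earlier transactions committed. Suppose that each transaction accesses at most $k$ accounts, each account is accessed by at most $l$ transactions, and destinations are within distance $d$ of home shards. Adhikari, Busch and Popovic [1] color the conflict graph and process a batch in $O(kld)$ time. This gives an $O(kd)$ approximation on general shard graphs, and $O(kd\log d\log s)$ with a distributed scheduler on $s$ shards. Their later work [2] removes the factor $d$ by copying account states to leader shards, with no limit on message size. Its *stateless* schedulers, which leave the states in place, keep the factor $d$.

The immediate lower bound, however, is only $\max\{l,d\}$. We ask whether contention and distance must multiply when messages are short.

The conflict graph does not settle this question. The answer lies in what the conditions can express. If conditions compare a few fields with constants using $\le$, $\ge$ and $=$, then for fixed $k$ a batch can be processed in $(l+d)\cdot\mathrm{polylog}(m)$ time. This holds for arbitrary actions, which need not commute and may depend on large private states. If conditions may use $\ne$, no protocol with polynomial bandwidth achieves such a bound.

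| Conditions | Actions | Parameters | Round trips |
|---|---|---|---|
| Star number $\sigma$ | Arbitrary | Fixed $k$ | $O(\sigma\log^k l\cdot\log m)$ |
| Star number $\sigma$ | Arbitrary | Any $k$ | $\sigma\, k^{O(1)}\,2^{O(\sqrt{\log k\log l})}\log m$ |
| Balance ranges | Add or deduct at most $U$ | Any $k$ | $O(k^6\log(lU)\log(kl)\log m)$ |
| Star number $\sigma$ | Arbitrary | $k=2$, $l=m=\sigma^3$ | $\Omega(\sigma)$ |
| Infinite star number | Arbitrary | $k=2$, $l=m$ | $\Omega(\sqrt l/\log l)$ |

**Table I.** Results for $m$ transactions. The upper bounds hold with probability $1-1/m$, and each of their round trips takes $O(l+k+d)$ time. The lower bounds allow $\mathrm{poly}(l)$ bits per round trip.

### A. Contributions

To our knowledge, these are the first stateless schedulers whose worst-case number of round trips is polylogarithmic in the contention. Table I lists the results.

- **General Scheduler:** For conditions of star number $\sigma$ (Definition 2) and arbitrary actions, we give a scheduler that needs no leader (Theorem 1). For constant $k$ and $\sigma$, it is an $O(\log^k l\cdot\log m)$ approximation on every shard graph, with high probability. This improves on $O(kd)$ once $d$ exceeds a polylogarithm. The main tool is a randomized search that either finds many transactions that can commit together, or finds an execution after which many conditions are false.

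- **Scheduler for Payments:** When states are balances, conditions are ranges, and actions add or deduct amounts, the dependence on $k$ and the local computation both become polynomial (Theorem 2).

- **Lower Bound and Dichotomy:** For every condition language, the dependence on $\sigma$ is optimal up to logarithmic factors (Theorem 3). Hence, for fixed $k\ge2$, arbitrary actions and polynomial bandwidth, a language admits polylogarithmically many round trips if and only if its star number is finite (Corollary 2).

As in [1], the scheduler chooses the serial order, and the objective is the time until all transactions commit or abort. A transaction aborts only if one of its conditions is false at its place in that order. Our schedulers sometimes choose orders that make conditions false, so they do not maximize the number of commits. Both use a common random string, and the general scheduler may need exponential local computation.

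**Paper Organization:** Section II discusses related work and Section III gives the model. Section IV reduces scheduling to a planning problem, which Section V solves for arbitrary actions and Section VI for payments. Section VII proves the lower bound, and Section VIII concludes.

## II. Related Work

The closest works are [1], which introduced the batch problem studied here, and its online counterpart [2]. With a single leader, [2] obtains competitive ratio $O(d\min\{k,\sqrt s\})$ in the stateless model and $O(\min\{k,\sqrt s\})$ in the stateful model. Stability under adversarial arrivals is studied in [3]. The stateless schedulers in these papers settle the conflicting transactions of an account one at a time. Sharding systems use locks [4], [5], decompose requests into single-input transactions [6], or let dependent work advance without agreement at every step [7].

Using the meaning of operations to admit concurrent updates is an old idea in databases. O'Neil's escrow method [8] tracks the range of values that a numeric field can take under its uncommitted updates. Path-sensitive atomic commit [9] admits an action if its precondition holds under every outcome of the actions in progress, although it does not guarantee serializability. Our safe sequences are a form of this test. What we add is a way to choose the sequences that guarantees progress on every batch. Bailis et al. [10] characterize when invariants can be preserved with no coordination, whereas we keep serializability and count round trips.

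Our problem is also related to finding maximal independent sets in parallel, studied for independence oracles by Karp, Upfal and Wigderson [11] and for threshold constraints in linear hypergraphs by Kuhn and Zheng [12]. Transactions differ because their effects depend on order, and dropping one can invalidate another.

Several tools come from other areas. The star number was introduced in active learning by Hanneke and Yang [13], and Lemma 3 is a version of their bound on disagreement regions. We color accounts as in color-coding [14]. Section VI combines the doubling method of distributed matching [15] with rounding by alteration [16]. Section VII uses the density-restoring partition of Göös, Pitassi and Watson [17], which Mao, Yang and Zhang [18] applied to pointer chasing.

## III. Technical Preliminaries

**Blockchain Sharding Model.** We follow [1]. The shards form a weighted complete graph $G_s$. Each shard runs Byzantine consensus internally and acts as one reliable process. Time proceeds in synchronous *rounds*, and the distance between two shards is the number of rounds that a message needs to travel between them. Each account is held by one shard, and we say that an account acts when its shard acts for it. Local computation is not charged.

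The shards share a random string that is independent of the batch, such as the output of a randomness beacon. They know the parameters that appear in our bounds. Logarithms are in base 2, and $[j]=\{1,\dots,j\}$.

**Transactions and Subtransactions.** A batch has $m$ transactions. Each transaction $T$ accesses between 1 and $k$ accounts, all within distance $d$ of its home shard. Each account is accessed by at most $l$ transactions. We take $l$ and $d$ to be the actual maxima, and assume $k,l\ge2$.

For each account that it accesses, $T$ has a subtransaction consisting of a *condition*, which is a predicate on the state of that account, and an *action*, which maps its state to a new state. As in [1], the subtransactions are independent, so none of them reads another account.

**Definition 1 (Serial Execution).** Take the transactions in some order. A transaction commits, and its actions are applied, if all its conditions are true when its turn comes. Otherwise it aborts and has no effect. A schedule is *correct* if its outcomes and its local blockchains agree with one serial execution of the whole batch.

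**Exchanges.** An account can send and receive one message per round, and so can a home shard for each of its transactions. Every subtransaction must be delivered to its account, which counts as one message. All other messages of our schedulers have $O(\log(kl))$ bits.

In an *exchange*, or round trip, every account sends one message to the home shard of each of its undecided transactions, and the home shards reply. An exchange takes $O(l+k+d)$ rounds. If the limit of one message per round applies to whole shards, replace $l$ in this bound by the largest number of subtransactions for which one shard is the home or the destination.

**Lemma 1 (Lower Bound).** *Every schedule takes at least $\max\{l,d\}$ rounds.*

*Proof.* Some account receives $l$ subtransactions, and some subtransaction travels distance $d$. ∎

**Condition Languages.** A *condition language* $\mathcal C$ is a set of predicates on a set of values. Every state of an account has a value, given by an arbitrary function of the state. Every condition applies a predicate of $\mathcal C$ to this value. States and actions are unrestricted.

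**Definition 2 (Star Number).** A *star* of size $j$ consists of values $v_0,\dots,v_j$ and predicates $\varphi_1,\dots,\varphi_j\in\mathcal C$ such that $\varphi_a(v_b)$ is false exactly when $a=b$. The *star number* $\sigma$ of $\mathcal C$ is the supremum of the sizes of its stars. We take $\sigma\ge1$.

**Lemma 2.** *Suppose that values have $f$ numeric fields, and each predicate requires each field to lie in an interval. Then $\sigma\le2f$. The language of tests $x\ne a$ on the integers has infinite star number.*

*Proof.* In a star, $\varphi_a$ fails at $v_a$ because some field is too low or too high. Suppose that the same field is too low for two indices $a\ne b$. Since $\varphi_a(v_b)$ holds, the field is larger in $v_b$ than in $v_a$. By symmetry it is also smaller, a contradiction. The same argument applies to a field that is too high. For the second claim, let $v_b=b$ and let $\varphi_a$ be the test $x\ne a$. ∎

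**Example 1.** Consider the transaction "Move 50 from Mira's account into a liquidity pool if her balance is at least 50, her nonce equals 7, and the pool's price is between 2 and 3." The pool's action updates its reserves and records a number of shares that depends on those reserves, so such actions do not commute. Each condition tests at most two fields. Batches of these transactions therefore have $\sigma\le4$.

## IV. Scheduler with Safe Sequences

The scheduler works in phases. It first delivers the subtransactions and aborts every transaction that has a false condition. It repeats this check at the end of each phase. Thus, when a phase begins, all conditions of all pending transactions are true.

The following definitions refer to one phase. Let $P$ be the set of pending transactions, and let $l_o$ be the number that access account $o$. We ignore accounts with $l_o=0$. For a state $x$ of $o$, let $K_o(x)$ be the set of pending transactions whose condition at $o$ is false in $x$. We call $x$ *critical* if
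$$|K_o(x)|\ge \frac{l_o}{4k\sigma}.$$
Reaching a critical state is progress, because many transactions can then abort. Let $H_o$ be the union of $K_o(x)$ over all noncritical states $x$.

Each account picks a uniform color from $[c]$, where $c\ge k$ is a parameter. A pending transaction is *eligible* if it lies in no set $H_o$ and its accounts have distinct colors. Let $E$ be the set of eligible transactions. The colors of a transaction are distinct with probability at least $\pi=\prod_{i=0}^{k-1}(1-i/c)$.

A *sequence* is an ordered subset of $E$. For a sequence $Z$, let $Z_o$ be the part that accesses $o$. Let $x_o(Z)$ be the state obtained by applying the actions of $Z_o$, in order, to the current state of $o$.

**Definition 3 (Safe Sequence).** A sequence $Z$ *exposes* $o$ if $x_o(W)$ is critical for some subsequence $W$ of $Z$. It is *safe for $o$* if, for every $T\in Z_o$, the part of $Z$ strictly before $T$ does not expose $o$. It is *safe* if it is safe for all accounts.

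Both notions depend only on $Z_o$, so $o$ can test them alone. Safety passes to subsequences, and exposure passes to supersequences. A safe sequence may expose $o$, but only through the last transaction of $Z_o$.

The *gain* of a safe sequence $X$ is
$$\mathrm{gain}(X)=|X|+\sum_{o\text{ exposed by }X}l_o .$$
A *planner* is a distributed procedure that commits nothing and returns a safe sequence $X$, with each account learning $X_o$. It has *quality* $q$ if $\mathbb E[\mathrm{gain}(X)]\ge q|E|$ for all current states, pending sets and colors.

> **Algorithm 1: One phase of the scheduler**
>
> 1. Each account picks its color. For each of its pending transactions $T$, it reports the color and whether $T\in H_o$. Home shards announce which transactions are eligible.
> 2. Run the planner to obtain a safe sequence $X$.
> 3. Toss a common coin.
>    - On heads, let $W=X$.
>    - On tails, draw a common uniform color $\gamma$. Each account $o$ of color $\gamma$ that $X$ exposes picks a subsequence $W^o$ of $X_o$ with $x_o(W^o)$ critical. Let $W$ be the union of these subsequences, ordered as in $X$.
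> 4. Commit the transactions of $W$ in order.
> 5. Abort every pending transaction that has a false condition in the resulting states.

Apart from the planner, a phase takes $O(1)$ exchanges.

### A. Analysis of a Phase

The next lemma is the only place where our upper bounds use the star number.

**Lemma 3.** *For every account, $|H_o|\le l_o/(4k)$. Hence $\mathbb E|E|\ge\frac34\pi|P|$.*

*Proof.* Choose a minimal family of noncritical states $x_1,\dots,x_j$ whose sets $K_o(x_a)$ cover $H_o$. By minimality, each $K_o(x_a)$ contains a transaction $T_a$ that lies in none of the other sets. The condition of $T_a$ is also true in the current state $x_0$. The values of $x_0,\dots,x_j$ and the conditions of $T_1,\dots,T_j$ form a star, so $j\le\sigma$. This gives the first claim.

Since $\sum_o l_o\le k|P|$, the sets $H_o$ together contain at most $|P|/4$ transactions. Every other pending transaction is eligible with probability at least $\pi$. ∎

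**Lemma 4 (Safety).** *For all random choices, the decisions of Algorithm 1 agree with a serial execution.*

*Proof.* Place the initial aborts first. Then, for each phase, list $W$ followed by the transactions aborted in Step 5.

Let $T\in W$ access $o$. The state of $o$ just before $T$ is produced by a subsequence of the part of $X$ before $T$. It is noncritical because $X$ is safe. Since $T\notin H_o$, the condition of $T$ is true in this state. So every transaction of $W$ commits in the serial execution. Aborts change no state, so every aborted transaction has a false condition at its place in the order. ∎

**Lemma 5 (Progress).** *With a planner of quality $q$, all transactions are decided within $O\!\left(\frac{\sigma ck^2}{\pi q}\log\frac m\varepsilon\right)$ phases, with probability at least $1-\varepsilon$.*

*Proof.* Fix $X$. On heads, $|X|$ transactions commit.

On tails, consider an exposed account $o$ of color $\gamma$. An eligible transaction has at most one account of that color, so $W_o=W^o$. Thus $o$ ends in a critical state $x$. Every transaction in $K_o(x)$ either commits in Step 4 or aborts in Step 5, and there are at least $l_o/(4k\sigma)$ of them.

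A transaction is counted in this way by at most $k$ accounts, and each exposed account has color $\gamma$ with probability $1/c$. The expected number of decided transactions is therefore at least
$$\frac{|X|}2+\frac1{2ck}\sum_{o\text{ exposed}}\frac{l_o}{4k\sigma}\ \ge\ \frac{\mathrm{gain}(X)}{8ck^2\sigma}.$$
By Lemma 3, a phase decides in expectation at least a fraction $\alpha=3\pi q/(32ck^2\sigma)$ of $P$. After $j$ phases, the expected number of pending transactions is at most $me^{-\alpha j}$. Markov's inequality completes the proof. ∎

## V. Scheduler for Arbitrary Actions

A natural planner orders the transactions at random and lets the accounts delete transactions until the sequence is safe. If few are deleted, the gain is large. If many are deleted, one would expect many accounts to be exposed. This can fail, because the subsequence that makes one account critical may need a transaction that another account has deleted.

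We overcome this by requiring every deletion to have *minimum size*. Such a deletion is a certificate: every other way of making the same sequence safe must delete at least as much. In particular, processing the sequence piece by piece must do so. We can therefore follow the deletions into shorter and shorter pieces. When a piece has only one transaction per account, a deletion means that an account is already exposed by a safe sequence.

### A. Slots and Filters

Fix integers $r\ge2$ and $h\ge1$ with $L=r^h\ge4kl$. Each eligible transaction picks a uniform *slot* in $[0,L)$. Sequences in this section are ordered by slot, with ties broken by identifier, so we treat them as sets. For an interval $I$, let $Y[I]$ be the part of $Y$ with slots in $I$.

Let $b_o$ be the largest power of $r$ that is at most $L/(4kl_o)$. Then
$$b_o\ge1\qquad\text{and}\qquad b_o>\frac{L}{4krl_o}. \tag{1}$$
The *windows* of $o$ are the intervals $[jb_o,(j+1)b_o)$. An eligible transaction is *active* if, at each of its accounts, no other eligible transaction of that account lies in the same window. Let $A$ be the set of active transactions. A collision at $o$ has probability at most $l_ob_o/L\le1/(4k)$, so
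$$\mathbb E|A|\ge\tfrac34|E|. \tag{2}$$

Let $X,Y\subseteq A$, where $X$ is safe and all slots of $X$ precede those of $Y$. In the *filter of color $i$*, each account $o$ of color $i$ deletes a smallest set $\Delta_o\subseteq Y_o$ such that $X\cup(Y\setminus\Delta_o)$ is safe for $o$. Such a set exists because $\Delta_o=Y_o$ works. Ties are broken by a fixed local rule. A filter takes one exchange.

Let $C_i(X,Y)$ be what remains of $Y$ after the filters of colors $1,\dots,i$ have been applied in turn, and let $C_0(X,Y)=Y$. Then $X\cup C_i(X,Y)$ is safe for all accounts of color at most $i$. In particular, $X\cup C_c(X,Y)$ is safe. Define the *loss*
$$\lambda(X,Y)=|Y|-|C_c(X,Y)| .$$

### B. Planning Algorithm

Let $N=\binom{h+c-1}{c-1}$ be the number of nondecreasing lists of $h$ colors.

> **Algorithm 2: General planner**
>
> 1. Draw the slots and determine $A$.
> 2. Toss a common coin. On heads, return $C_c(\emptyset,A)$.
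> 3. Draw a common uniform slot $t$ and, independently, a common uniform list $\iota=(i_1\le\dots\le i_h)$ of colors.
> 4. Set $I\leftarrow[0,L)$, $X\leftarrow\emptyset$ and $Y\leftarrow A$.
> 5. For $j=1,\dots,h$:
>    - (a) Set $Y\leftarrow C_{i_j-1}(X,Y)$.
>    - (b) Split $I$ into $r$ equal consecutive intervals $I_1,\dots,I_r$. Let $I_a$ be the one containing $t$.
>    - (c) For $a'=1,\dots,a-1$, set $X\leftarrow X\cup C_c(X,Y[I_{a'}])$.
>    - (d) Set $I\leftarrow I_a$ and $Y\leftarrow Y[I_a]$.
> 6. Return $X$.

The planner takes $O(crh)$ exchanges. Between iterations, $X$ is safe, its slots precede $I$, and the slots of $Y$ lie in $I$. After iteration $j$, the set $X\cup Y$ is safe for all accounts of color less than $i_j$. Indeed, Step 5(a) establishes this, and the rest of the iteration only shrinks $X\cup Y$.

### C. Analysis for Arbitrary Actions

Fix the slots. The first lemma shows that loss cannot disappear when an interval is split.

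**Lemma 6.** *Consider $(I,X,Y)$ at the start of an iteration, and suppose that $X\cup Y$ is safe for all accounts of color less than $i_0$. Let $(X^{i,a},Y^{i,a})$ be the result of the iteration when it uses color $i$ and interval $I_a$. Then*
$$\lambda(X,Y)\le\sum_{i=i_0}^c\ \sum_{a=1}^r\lambda(X^{i,a},Y^{i,a}).$$

*Proof.* In the computation of $C_c(X,Y)$, the filters of colors below $i_0$ delete nothing. It suffices to show that the filter of each color $i\ge i_0$ deletes at most $\sum_a\lambda(X^{i,a},Y^{i,a})$ transactions.

The input of this filter is $Y'=C_{i-1}(X,Y)$. We have $Y^{i,a}=Y'[I_a]$, $X^{i,1}=X$, and
$$X^{i,a+1}=X^{i,a}\cup C_c(X^{i,a},Y^{i,a}).$$
Use this formula also for $a=r$, and put $X^*=X^{i,r+1}$. Then $X^*$ is safe, $X\subseteq X^*\subseteq X\cup Y'$, and
$$|Y'\setminus X^*|=\sum_{a=1}^r\lambda(X^{i,a},Y^{i,a}).$$

Let $o$ have color $i$. Since $X^*$ is safe for $o$, deleting $Y'_o\setminus X^*$ is one of its options. By minimality, $|\Delta_o|\le|Y'_o\setminus X^*|$. The sets $Y'_o$ are disjoint for different accounts of color $i$. Summing over these accounts proves the claim. ∎

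Let $X(\iota,t)$ and $Y(\iota,t)$ be the sets after the last iteration. Apply Lemma 6 at all $h$ levels, with $i_0=1$ at the first level and $i_0=i_{j-1}$ at level $j>1$. Only nondecreasing lists arise, and we obtain
$$\lambda(\emptyset,A)\le\sum_\iota\sum_{t=0}^{L-1}\lambda\bigl(X(\iota,t),Y(\iota,t)\bigr). \tag{3}$$

Each deletion counted on the right exposes an account for one choice of $t$. The windows ensure that the account is exposed for many choices.

**Lemma 7.** *For uniform $\iota$ and $t$,*
$$\mathbb E\sum_{o\text{ exposed by }X(\iota,t)}l_o\ \ge\ \frac{\lambda(\emptyset,A)}{4krN}.$$

*Proof.* Let $n_o(\iota)$ be the number of slots $t$ such that $o$ has an active transaction in slot $t$ and $X(\iota,t)$ exposes $o$.

All transactions of $Y(\iota,t)$ are active and have slot $t$, so no two share an account. An account therefore deletes its transaction from $Y(\iota,t)$ only if $X(\iota,t)$ exposes it. By (3),
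$$\lambda(\emptyset,A)\le\sum_\iota\sum_o n_o(\iota). \tag{4}$$

Fix $\iota$, an account $o$, and a slot $t$ counted by $n_o(\iota)$. Let $I$ be the window of $o$ that contains $t$. Its length is a power of $r$, so $I$ is the current interval after some iteration. Let $X'$ be the value of $X$ at that point.

The later iterations add only transactions with slots in $I$ that precede $t$. None of them accesses $o$, because the only active transaction of $o$ in $I$ has slot $t$. Hence $X'$ already exposes $o$. For every $t'\in I$, the run with $(\iota,t')$ passes through the same set $X'$, and $X$ only grows. So $X(\iota,t')$ exposes $o$ for all $b_o$ slots $t'\in I$.

Different slots counted by $n_o(\iota)$ lie in different windows. Given $\iota$, account $o$ is thus exposed with probability at least $n_o(\iota)b_o/L$. By (1), this is at least $n_o(\iota)/(4krl_o)$. Multiply by $l_o$, sum over $o$, average over the $N$ lists, and apply (4). ∎

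**Lemma 8 (Upper Bound).** *Algorithms 1 and 2 decide all transactions within*
$$O\!\left(\frac{\sigma k^3c^2r^2hN}{\pi}\log\frac m\varepsilon\right)$$
*exchanges, with probability at least $1-\varepsilon$.*

*Proof.* Write $\lambda=\lambda(\emptyset,A)$. On heads, the planner returns $|A|-\lambda$ transactions. Together with Lemma 7, this shows that its expected gain for fixed slots is at least
$$\frac{|A|-\lambda}2+\frac\lambda{8krN}\ \ge\ \frac{|A|}{8krN}.$$
By (2), the planner has quality $3/(32krN)$. Now apply Lemma 5, with $O(crh)$ exchanges per phase. ∎

**Theorem 1.** *Consider any shard graph and any batch with arbitrary actions and with conditions from a language of star number $\sigma$. With suitable parameters, Algorithms 1 and 2 always make correct decisions. With probability at least $1-\varepsilon$, they finish within*
$$\sigma\cdot\min\left\{2^{O(k)}\log^k l,\ \ k^{O(1)}\,2^{O(\sqrt{\log k\log l})}\right\}\cdot\log\frac m\varepsilon$$
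*exchanges of $O(l+k+d)$ rounds each.*

*Proof.* Correctness is Lemma 4. We apply Lemma 8 with two choices of parameters.

(i) Take $c=k$, $r=2$ and $h=\lceil\log(4kl)\rceil$. Then $\pi=k!/k^k\ge e^{-k}$ and $h=O(k\log l)$. Moreover,
$$N\le\left(\frac{e(h+k-1)}{k-1}\right)^{k-1}\le2^{O(k)}\log^{k-1}l .$$
This gives the first bound.

(ii) Put $z=\sqrt{\log k\cdot\log(4kl)}$. Take $c=k^2$, $h=\lceil z/\log k\rceil$ and $r=\lceil(4kl)^{1/h}\rceil$. Then $\pi\ge1/2$, $h\le z+1$, $r\le2^{z+1}$ and $N\le c^h\le k^22^{2z}$. Since $z\le\sqrt{\log k\log l}+2\log k$, this gives the second bound.

In both cases, colors and slots have $O(\log(kl))$ bits. ∎

Combining Theorem 1 with Lemmas 1 and 2 gives the following.

**Corollary 1.** *Fix $k$, and let every condition be a conjunction of range tests on a fixed number of fields. For arbitrary actions and every shard graph, the scheduler finishes in $O((l+d)\log^k l\cdot\log m)$ rounds with probability at least $1-1/m$. This is an $O(\log^k l\cdot\log m)$ approximation to the optimal schedule.*

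## VI. Scheduler for Payments

In a *payment batch*, every state is an integer balance and every condition requires the balance to lie in an interval. The action of $T$ at $o$ adds an integer $\delta_{T,o}$ with $|\delta_{T,o}|\le U$, where $U\ge1$. The conditional transfers described in [1] have this form. By Lemma 2, we can take $\sigma=2$.

At the start of a phase, every pending interval contains the current balance. Hence $|K_o(x)|$ does not decrease as $x$ moves away from that balance, and the noncritical balances form an interval. The account finds this interval, and the set $H_o$, by sorting endpoints.

As in the escrow method [8], we give account $o$ two *budgets* $e=(o,+)$ and $e=(o,-)$. Let $\beta_e$ be the distance from the current balance to the corresponding end of the noncritical interval, truncated at $lU$. A transaction $T$ that accesses $o$ charges $w_e(T)=\max\{\pm\delta_{T,o},0\}$ to $e=(o,\pm)$, and $w_e(X)$ is the total charge of $X$. The *budgets of $T$* are the at most $2k$ budgets of its accounts.

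A sequence $X$ exposes $o$ exactly when $w_e(X)>\beta_e$ for one of the two budgets of $o$. In that case, all the credits or all the debits in $X_o$ serve as $W^o$ in Algorithm 1.

Given the current sequence $X$, put $\rho_e=\beta_e+1-w_e(X)$. An eligible transaction is *open* if it is not in $X$ and $X$ exposes none of its accounts. All budgets of an open transaction $T$ have $\rho_e\ge1$, and its *size* at such a budget is $z_e(T)=\min\{1,w_e(T)/\rho_e\}$. Given rates $p_T$, the *load* of $e$ is $\sum p_Tz_e(T)$, summed over the open transactions of its account. Let $\Psi=1+2k(1+\ln(lU+1))$.

> **Algorithm 3: Payment planner**
>
> Start with $X$ empty. Repeat the following $\lceil64k\Psi\rceil$ times, and return $X$.
>
> 1. Give each open transaction the rate $p_T=2^{-\lceil\log(4kl)\rceil}$.
> 2. Repeat $\lceil\log(4kl)\rceil$ times: simultaneously double the rate of every open transaction whose budgets all have load below $1/(8k)$.
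> 3. Sample each open transaction independently with probability $p_T$.
> 4. Accept a sampled transaction if, at each of its budgets, the other sampled transactions have total size below 1. Append the accepted transactions to $X$ in order of identifier.

### A. Analysis for Payments

**Lemma 9.** *Algorithm 3 is a planner of quality $1/2$.*

*Proof.* Let $T$ be accepted, and let $e$ be one of its budgets. The other sampled transactions have total size below 1 at $e$, so they charge less than $\rho_e$. The part of $X$ before $T$ therefore charges at most $\beta_e$. Hence $X$ stays safe.

Loads are at most $1/(4k)$ after Step 1. A load grows only when it is below $1/(8k)$, and it then at most doubles. So after Step 2 all loads are still at most $1/(4k)$. Moreover, every open transaction then has rate 1 or a budget of load at least $1/(8k)$. By Markov's inequality and a union bound over $2k$ budgets, a sampled transaction is accepted with probability at least $1/2$.

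Define $\psi_e=1+\ln\rho_e$ if $\rho_e\ge1$, and $\psi_e=0$ otherwise. This quantity never increases. Consider a budget $e$ of an open transaction, and let $S_e$ be the total size accepted at $e$ in one repetition. Step 4 ensures that $S_e<2$. If $\rho_e$ falls below 1, then $\psi_e$ drops by at least 1. Otherwise $\rho_e$ is multiplied by $1-S_e$, and $\psi_e$ drops by at least $S_e$. In both cases the drop is at least $S_e/2$. If $e$ has load at least $1/(8k)$, then $\mathbb E S_e\ge1/(16k)$, so the expected drop is at least $1/(32k)$.

For an eligible transaction $T$, consider the potential $\mathbf 1[T\notin X]+\sum_e\psi_e$, summed over the budgets of $T$. It lies in $[0,\Psi]$ and never increases. In every repetition that starts with $T$ open, it drops in expectation by at least $1/(32k)$. The expected number of such repetitions is thus at most $32k\Psi$.

A transaction never reopens, so $T$ is open at the end with probability at most $1/2$. Every eligible transaction that is not open is counted in $\mathrm{gain}(X)$. ∎

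**Theorem 2.** *For every payment batch and every shard graph, Algorithms 1 and 3 with $c=k^2$ always make correct decisions and use polynomial local computation. With probability at least $1-\varepsilon$, they finish within $O(k^6\log(lU)\log(kl)\log(m/\varepsilon))$ exchanges of $O(l+k+d)$ rounds each.*

*Proof.* Correctness is Lemma 4. We have $\pi\ge1/2$, so Lemmas 5 and 9 give $O(k^4\log(m/\varepsilon))$ phases. Each phase takes $O(k^2\log(lU)\log(kl))$ exchanges. The local steps consist of sorting and arithmetic. ∎

## VII. Lower Bound and Dichotomy

We now show that large stars force many round trips. The system has two shards at distance $d$, each holding one account. Both shards know all the transactions, and only the initial states are private.

We drop the message limits of Section III and allow any protocol, including one that sends parts of the states. Time is divided into *epochs* of $d$ rounds. The only restriction is that what a shard sends in an epoch, including its timing, is described by $B\ge1$ bits.

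### A. Construction

Fix a star $v_0,\dots,v_\sigma$, $\varphi_1,\dots,\varphi_\sigma$ with $\sigma\ge6$, and an integer $\mu\ge4$. There is one transaction for each triple $(a_1,a_2,y)\in[\sigma]\times[\sigma]\times[\mu]$. It accesses both accounts, so $l=m=\mu\sigma^2$. Its *label* at account $i\in\{1,2\}$ is $a_i$, and its condition there is $\varphi_{a_i}$.

A *history* is a list of distinct transactions. Put $\tau=\mu\sigma$, and cut each history into *segments* of length $\tau$. A history is *aligned* if its length is a multiple of $\tau$, and its *depth* is then its number of segments. Let $\mathcal U$ be the set of aligned histories.

The state of account $i$ consists of a table $F_i:\mathcal U\to[\tau]$ and a history, initially empty. Each action appends its transaction to the history. To define the value of a state, write the history as $uw$, with $u$ aligned and $|w|<\tau$.

- If $|w|<F_i(u)$, the value is $v_0$.
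- Otherwise the value is $v_a$, where $a$ is the label at account $i$ of the transaction in position $F_i(u)$ of $w$.

Thus, at a secret position of each segment, the account disables the label just used until the segment ends.

An aligned history $w^1\cdots w^j$ is *feasible* if the following holds for both accounts $i$ and every segment $w^b$: the transaction in position $F_i(w^1\cdots w^{b-1})$ of $w^b$ is the last one in $w^b$ with its label at account $i$. For a fixed history, each such requirement confines one table entry to at most $\sigma$ values. Aligned prefixes of a feasible history are feasible.

**Lemma 10.** *In every serial execution, the complete segments of the committed history form a feasible history of depth at least $\sigma/6$.*

*Proof.* A transaction whose label is disabled cannot commit, which gives feasibility. Let the depth be $j$. Each account disables a label at most $j+1$ times, and each label belongs to $\tau$ transactions. So at most $2(j+1)\tau$ transactions abort, and fewer than $(j+1)\tau$ commit. There are $\sigma\tau$ transactions in all, so $j>\sigma/3-1\ge\sigma/6$. ∎

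### B. Analysis of the Communication

Consider a pair $(\mathcal X,J)$, where $\mathcal X$ is a nonempty set of tables that agree on $J\subseteq\mathcal U$. Its *deficiency* is
$$\mathrm{def}(\mathcal X,J)=(|\mathcal U|-|J|)\log\tau-\log|\mathcal X|\ \ge\ 0 .$$
The pair is *spread* if, for every $J'\subseteq\mathcal U\setminus J$, each assignment to $J'$ occurs in at most a $(2/\tau)^{|J'|}$ fraction of $\mathcal X$. The next lemma is the density-restoring partition of [17]. We include its proof for completeness.

**Lemma 11.** *For every pair $(\mathcal X,J)$, the set $\mathcal X$ can be partitioned into spread pairs $(\mathcal X^*,J^*)$ with $J^*\supseteq J$, so that the part containing a uniform table of $\mathcal X$ satisfies*
$$\mathbb E\bigl[\mathrm{def}(\mathcal X^*,J^*)+|J^*|\bigr]\le\mathrm{def}(\mathcal X,J)+|J|+2 .$$

*Proof.* Let $\mathcal Y$ be the set of tables not yet placed in a part. Choose a maximal $J'\subseteq\mathcal U\setminus J$, possibly empty, such that some assignment to $J'$ occurs in at least a $(2/\tau)^{|J'|}$ fraction of $\mathcal Y$. The tables of $\mathcal Y$ with this assignment form the next part $\mathcal X^*$, with $J^*=J\cup J'$. The part is spread by maximality. Its size gives
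$$\mathrm{def}(\mathcal X^*,J^*)\le\mathrm{def}(\mathcal X,J)-|J'|+\log(|\mathcal X|/|\mathcal Y|).$$
The table that is placed $a$-th from last has $|\mathcal Y|\ge a$. The average of the last term is therefore at most $\frac1{|\mathcal X|}\sum_{a=1}^{|\mathcal X|}\log(|\mathcal X|/a)\le\log e<2$. ∎

**Theorem 3.** *Let $\mathcal C$ have a star of size $\sigma\ge6$, let $\mu\ge4$ be an integer, and put $l=\mu\sigma^2$. Suppose that a randomized protocol sends at most $B$ bits per shard per epoch. Suppose also that, for all initial tables, it processes the above batch correctly within $R\ge1$ epochs with probability at least $1/2$. Then*
$$R=\Omega\!\left(\frac{\sigma\log\mu}{\log(lB)}\right).$$

*Proof.* Since $\mu\le l$, we may assume $R\le\sigma$. Draw $F_1$ and $F_2$ independently and uniformly. By averaging, fix the coins of the protocol so that it still succeeds with probability at least $1/2$.

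Nothing sent in an epoch arrives during that epoch. The protocol can therefore be written as $M=2R$ alternating messages of $B$ bits, each determined by the sender's table and the earlier messages.

*Marking histories.* We maintain spread pairs $(\mathcal X_1,J_1)$ and $(\mathcal X_2,J_2)$, starting from all tables and $J_1=J_2=\emptyset$. At step $j\le M$, reveal message $j$ and restrict the sender's set to the tables that produce it. Then partition this set by Lemma 11, and reveal the part that contains the sender's table. The histories added to the sender's set $J_i$ are *marked at step $j$*.

At step $M+1$, shard 1 acts as the sender and reveals its output. If the output is a history, we mark the aligned history formed by its complete segments.

Given everything revealed through any step, the two tables are independent and uniform on the sets of tables consistent with it. The pair of the shard that did not send at that step is unchanged, and hence spread.

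Revealing a message raises the sender's deficiency, in expectation, by the conditional entropy of the message, which is at most $B$. Deficiency starts at zero and is never negative. By Lemma 11, the expected number of marks over all steps is at most $Q=M(B+2)+1$.

*Bounding the depth.* Put $g=\lceil\log(4Q)/\log(\mu/2)\rceil$. Call step $j$ *lucky* if it marks a feasible history of depth at least $jg$. We bound the probability that $j$ is the first lucky step.

Condition on everything revealed through step $j$, and let $i$ be the shard that did not send at this step. Let $u$ be marked at step $j$ and have depth at least $jg$. Consider its $g$ aligned prefixes of depths $(j-1)g,\dots,jg-1$. There are two cases.

(i) One of these prefixes lies in $J_i$. It was then marked at some step $j'\le j-1$, and its depth is at least $j'g$. If $u$ is feasible, so is this prefix, and step $j'$ was lucky. Thus $u$ cannot make $j$ the first lucky step.

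(ii) None of these prefixes lies in $J_i$. Feasibility of $u$ confines each of the $g$ corresponding entries of $F_i$ to at most $\sigma$ values. Since $(\mathcal X_i,J_i)$ is spread, $u$ is feasible with probability at most
$$\sigma^g(2/\tau)^g=(2/\mu)^g\le\frac1{4Q}.$$

Summing over all steps and marks shows that some step is lucky with probability at most $1/4$. Hence there is a successful run with no lucky step. By Lemma 10, step $M+1$ of this run marks a feasible history of depth at least $\sigma/6$. Therefore $(2R+1)g>\sigma/6$.

Finally, $Q=O(lB)$ and $\log(\mu/2)\ge\frac12\log\mu$, so $g=O(\log(lB)/\log\mu)$. The theorem follows. ∎

The tables in this construction have exponential size. Some private state beyond the bandwidth is necessary, since otherwise one shard could send its state to the other. Theorem 1 places no limit on the size of states, so the two theorems concern the same class of batches.

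**Corollary 2 (Dichotomy).** *Fix $k\ge2$ and a condition language $\mathcal C$, and allow arbitrary states and actions.*

*(i) If $\mathcal C$ has finite star number $\sigma$, every batch can be processed in $O(\sigma\log^k l\cdot\log m)$ exchanges, and thus in $O(\sigma(l+d)\log^k l\cdot\log m)$ rounds, with probability at least $1-1/m$. If $\sigma\ge6$, batches with $l=m=\sigma^3$ require $\Omega(\sigma)$ exchanges in the worst case, even with $\mathrm{poly}(l)$-bit messages.*

*(ii) If $\mathcal C$ has infinite star number, then for infinitely many $l$, batches with $m=l$ require $\Omega(\sqrt l/\log l)$ exchanges in the worst case, even with $\mathrm{poly}(l)$-bit messages. For $d=l$, every protocol that sends $\mathrm{poly}(l)$ bits per round needs $\Omega((l+d)\sqrt l/\log l)$ rounds on them.*

*Both lower bounds apply to protocols with success probability at least $1/2$.*

*Proof.* The upper bound is Theorem 1. An exchange between two shards with $\mathrm{poly}(l)$-bit messages fits in $O(1)$ epochs with $B=\mathrm{poly}(l)$. For (i), apply Theorem 3 with $\mu=\sigma$. For (ii), apply it with $\mu=4$ to stars of arbitrarily large size $\sqrt l/2$. When $d=l$, an epoch lasts $(l+d)/2$ rounds and carries $\mathrm{poly}(l)$ bits. ∎

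## VIII. Conclusions

For transactions with a fixed number of accounts and arbitrary local actions, the star number of the conditions determines whether a batch can be processed in $(l+d)\cdot\mathrm{polylog}(m)$ time with short messages. Balance checks, nonce checks and price limits permit this, without leaders and without moving account states. Disequality tests do not.

Several questions remain open. We do not know whether $\mathrm{poly}(\sigma,k,\log m)$ exchanges suffice for arbitrary actions, or whether the general scheduler can be made to use polynomial local computation. It would also be useful to combine these bounds with guarantees on order fairness or on the number of commits, and to extend them to transactions that arrive online.
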